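\documentclass[12pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,linkcolor=blue,urlcolor=blue,citecolor=blue]{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{proposition}{Proposition}[section]
\theoremstyle{definition}
\newtheorem{example}{Example}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]

\title{The stationary law of the $M/M_D/c$ queue:\\ A short proof from one generator identity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the $M/M_D/c$ queue, independent Poisson shocks end the services of
whole sets of servers at once. Bu, Thapa and Zhao showed that, when the
arrival rate is below capacity and idle servers are chosen by a fixed
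rule, the stationary law consists of a geometric tail and a boundary
part determined by an explicit finite generator. We derive this theorem,
together with the sufficiency of the stability condition, from one
identity between the finite generator and the generator of the queue.
The identity is checked in two lines, and necessity follows from a flow
balance. The proof uses neither matrix-geometric theory nor a drift
criterion. It allows any number of heterogeneous servers with positive
marginal rates, including models with zero shock rates and inaccessible
states. For the stable queue we also recover the minimal rate matrix and
the first-come-first-served waiting and sojourn laws.
\end{abstract}

\section{Introduction}

The $M/M_D/c$ queue replaces the independent servers of $M/M/c$ by
servers exposed to the common shocks of Marshall and Olkin~\cite{MO}.
Customers arrive singly but may leave in groups, and the departure rates
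of a partly occupied system depend on which servers are working.
The balance equations of the fully occupied states have an evident
geometric solution. What needs proof is that this solution fits the
$2^c-1$ remaining equations, that the fit is nonnegative and unique, and
that it vanishes on exactly the inaccessible states. How much theory
does this require?

We show that basic facts about Markov chains suffice. Extend an
\emph{arbitrary} vector $u$ on the boundary states to a vector
$\widehat u$ on all states by attaching a geometric tail. The generator
$Q$ of the queue and an explicit finite matrix $H$ then satisfy
\[
 \widehat uQ=(uH,0,0,\ldots).
\]
Summing the entries shows that $H$ is a generator. Existence of a
stationary vector passes from $H$ to $Q$, because $H$ is finite.
Uniqueness and support pass back from $Q$ to $H$, because the queue can
always empty.

Thapa and Zhao~\cite{TZ} solved the two-server model. The general
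solution is Theorem~3.4 of Bu, Thapa and Zhao~\cite{BTZ}. We treat it as
the main theorem of that paper, since the stationary departure, delay
and comparison results there rest on it. As explained in~\cite{BTZ},
both~\cite{TZ} and the first version of~\cite{BTZ} needed a separate
check that the tail and boundary equations are compatible. The revised
proof avoids that check by forming a quasi-birth-and-death (QBD)
process. It establishes stability by Foster's criterion and quotes the
matrix-geometric theorem. It then shows by monotone iteration that the
rate matrix has rank one, evaluates that matrix by a cyclic maximum
principle, finds the closed class of $H$ by following excursions, and
verifies the block balance equations. Our proof keeps only a scalar form
of this last step.

The geometric substitution itself is classical. Kendall~\cite{Kendall}
used it for $GI/M/s$, and it is standard for bulk-service
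queues~\cite{Kleinrock}. The matrix $H$ is an instance of the boundary
matrix of Neuts~\cite{Neuts}, and the calculation behind our identity is
the scalar case of the one that verifies a matrix-geometric solution.
Latouche~\cite{Latouche} gave a short proof of the general
matrix-geometric theorem, and rank-one transition blocks are studied
in~\cite{RL,EKSS}. None of these results is invoked below. The
simplification comes from making the substitution for every $u$, before
stability is known, and then using it in both directions.
The paper contains the following.

\begin{enumerate}
\item \emph{Stability and the stationary law.}
Lemma~\ref{lem:identity} and Theorem~\ref{thm:main} prove Theorem~3.4
of~\cite{BTZ} in full, together with the stability criterion (Lemma~3.1
there), under the original assumptions.

\item \emph{The rate matrix.}
The main proof has no use for the QBD rate matrix.
Proposition~\ref{prop:rate} recovers it for the stable queue, including
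its minimality, from a scalar recurrence.

\item \emph{Customer delays.}
For the stable first-come-first-served (FCFS) queue with a fixed
assignment rule, one thinning of the shock processes gives the waiting
and sojourn laws of Theorems~6.1 and~6.2 of~\cite{BTZ}, without
infinite matrices.
\end{enumerate}

The results are those of~\cite{BTZ}; our contribution concerns their
proofs. The other principal result of~\cite{BTZ}, its characterization
of the shock mechanism, already has an elementary proof. We include a
condensed version for completeness and claim no new idea for it.

Section~\ref{sec:model} describes the model, and
Section~\ref{sec:stationary} gives the main proof and the rate matrix.
Sections~\ref{sec:characterization} and~\ref{sec:delay} treat the
characterization and the delay laws.

\section{Model description and standard facts}
\label{sec:model}

\paragraph{Shocks and assignment.}
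Let $\mathcal I=\{1,\ldots,c\}$, $c\ge2$, label the servers, and let
$\mathcal P$ be the family of nonempty subsets of $\mathcal I$.
Arrivals occur at rate $\lambda>0$, and shocks of type $A\in\mathcal P$
at rate $\mu_A\in[0,\infty)$, according to independent Poisson
processes. Throughout, we assume
\[
 \nu_i:=\sum_{A\ni i}\mu_A>0,\qquad i\in\mathcal I.
\]
A type-$A$ shock ends every service in progress on $A$. Waiting
customers then take idle servers at once, one by one in FCFS order.
A customer facing the idle set $E\ne\emptyset$, on arrival or after a
shock, takes $i\in E$ with a fixed probability $p_i(E)$, using fresh
randomness. These probabilities may vanish. The waiting room is
unlimited. Put
\[
 R_\ell=\sum_{|A|=\ell}\mu_A,\qquad
 \gamma=\lambda+\sum_{\ell=1}^cR_\ell,\qquad
 \Theta=\sum_{\ell=1}^c\ell R_\ell=\sum_{i=1}^c\nu_i.
\]

\paragraph{States and transition rates.}
The state is the set of busy servers when some server is idle, and the
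number of customers otherwise. Thus the state space is
\[
 S=L_0\cup\{c,c+1,\ldots\},\qquad L_0=\{s:s\subsetneq\mathcal I\}.
\]
We write $0$ for the empty state and $X$ for the customer count.
Each Poisson event updates the state by a fixed random rule, so the
state is a Markov chain with bounded rates. Its generator $Q=(q_{y,z})$
has three properties.
\begin{itemize}
\item[(Q1)] In every state, the count rises by one at rate $\lambda$.
It has no other upward jumps.
\item[(Q2)] In a state $n\ge c$, the count falls by $\ell$ at rate
$R_\ell$, $1\le\ell\le c$, and $q_{n,n}=-\gamma$.
\item[(Q3)] State $0$ can be reached from every state.
\end{itemize}
The last holds because a busy server $i$ completes service at rate
$\nu_i>0$.

Let $B_0$ be the restriction of $Q$ to $L_0\times L_0$. Its off-diagonal
entries are $\lambda p_i(\mathcal I\setminus s)$ from $s$ to
$s\cup\{i\}$, and $\sum_{A\cap s=D}\mu_A$ from $s$ to $s\setminus D$,
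where $\emptyset\ne D\subseteq s$. Its diagonal entries are
$-\lambda-\sum_{A\cap s\ne\emptyset}\mu_A$. For $n\ge c$ and $s\in L_0$,
\[
 q_{n,s}=\sum_{A\supseteq\mathcal I\setminus s,\ |A|=n-|s|}
          \mu_AK_{A,n-c}(s\cap A),
\]
where $K_{A,k}(G)$ is the probability that $k$ successive assignments
from the idle set $A$ occupy $G$. These entries make the solution
explicit, but its proof uses only (Q1)--(Q3).

\paragraph{Facts about Markov chains.}
Let $S_0$ be the set of states reachable from $0$. By (Q3), it is a
closed communicating class and all other states are transient. The queue
is called \emph{stable} if $S_0$ is positive recurrent. Since the rates
are bounded, a probability vector $\pi$ is stationary exactly when
$\pi Q=0$. We use three textbook facts; see
\cite[Section~3.5]{Norris} and \cite[Chapter~1]{Kelly}.
\begin{itemize}
\item[(F1)] A finite chain has a closed communicating class, and each
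such class is the support of a stationary distribution.
\item[(F2)] A chain with bounded rates, one closed communicating class,
and all other states transient has a stationary distribution if and only
if that class is positive recurrent. The distribution is then unique,
and its support is that class.
\item[(F3)] In stationarity, the probability flows into and out of any
set of states are equal.
\end{itemize}

\section{Stability and the stationary distribution}
\label{sec:stationary}

\subsection{The generator identity and the main theorem}

Suppose that $\lambda<\Theta$. The right-hand side of
\begin{equation}\label{eq:root}
 \lambda=\sum_{\ell=1}^cR_\ell(r+r^2+\cdots+r^\ell)
\end{equation}
increases strictly from $0$ to $\Theta$ on $[0,1]$, so the equation has
exactly one root $r\in(0,1)$. Multiplication by $1-r$ turns it into
\begin{equation}\label{eq:char}
 \lambda-\gamma r+\sum_{\ell=1}^cR_\ell r^{\ell+1}=0.
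\end{equation}
Let the column vector $\chi$ on $L_0$ be the indicator of the states
with $c-1$ customers. As in~\cite{BTZ}, define a row vector $h$ and a
matrix $H$ on $L_0$ by
\begin{equation}\label{eq:H}
 h_s=\sum_{j=1}^cr^jq_{c+j-1,s},\qquad H=B_0+\chi h.
\end{equation}
Extend any row vector $u$ on $L_0$ to a summable vector $\widehat u$ on
$S$ by
\[
 \widehat u_s=u_s\quad(s\in L_0),\qquad
 \widehat u_n=(u\chi)\,r^{\,n-c+1}\quad(n\ge c).
\]

\begin{lemma}[Generator identity]\label{lem:identity}
If $\lambda<\Theta$, then every row vector $u$ on $L_0$ satisfies
\begin{equation}\label{eq:identity}
 \widehat uQ=(uH,0,0,\ldots).
\end{equation}
\end{lemma}
\begin{proof}
No state $n\ge2c$ jumps into $L_0$. For each $n\ge c$, including $n=c$,
the states with $n-1$ customers have total $\widehat u$-weight
$(u\chi)r^{n-c}$. Hence (Q1), (Q2) and \eqref{eq:char} give
\begin{align*}
 (\widehat uQ)_s&=(uB_0)_s+(u\chi)h_s=(uH)_s,&&s\in L_0,\\
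 (\widehat uQ)_n&=(u\chi)\,r^{\,n-c}
   \Bigl(\lambda-\gamma r+\sum_{\ell=1}^cR_\ell r^{\ell+1}\Bigr)=0,
   &&n\ge c.\qedhere
\end{align*}
\end{proof}

\begin{theorem}[Stability and stationary law]\label{thm:main}
The queue of Section~\ref{sec:model} is stable if and only if
$\lambda<\Theta$. In that case $H$ is a conservative generator, its only
closed communicating class is $L_0\cap S_0$, and it has a unique
stationary probability vector $v$. The unique stationary distribution of
the queue has support $S_0$ and is given by
\begin{equation}\label{eq:pi}
 \pi_s=\frac{v_s}{\eta}\quad(s\in L_0),\qquad
 \pi_n=\frac{v\chi}{\eta}\,r^{\,n-c+1}\quad(n\ge c),\qquad
 \eta=1+\frac{r}{1-r}\,v\chi.
\end{equation}
\end{theorem}
\begin{proof}
\emph{Existence.}
Let $\lambda<\Theta$. Summing the entries of \eqref{eq:identity} gives
$uH\mathbf1=\widehat uQ\mathbf1=0$ for every $u$. The double sum
converges absolutely, since $\widehat u$ is summable and the rates are
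bounded. The off-diagonal entries of $H$ are nonnegative, so $H$ is a
conservative generator. By (F1) it has a stationary probability vector;
let $v$ be any such vector. Then $\widehat v$ is nonnegative, has mass
$\eta$, and satisfies $\widehat vQ=0$. By (F2), the queue is stable, and
$\pi=\widehat v/\eta$ is its unique stationary distribution, with
support $S_0$.

\emph{The boundary chain.}
We have just shown that every stationary probability vector of $H$ is
the normalized restriction of $\pi$ to $L_0$. So there is only one, and
its support is $L_0\cap S_0$. By (F1), every closed communicating class
of $H$ equals this set.

\emph{Necessity.}
Let the queue be stable, with stationary distribution $\pi$. For
$n\ge c$, (F3) applied to $\{X\ge n\}$ reads
\[
 \lambda\,\mathbb P_\pi(X=n-1)
 =\sum_{\ell=1}^cR_\ell(\pi_n+\cdots+\pi_{n+\ell-1}).
\]
Summing over $n\ge c$ gives
$\lambda\,\mathbb P_\pi(X\ge c-1)\le\Theta\,\mathbb P_\pi(X\ge c)$.
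Arrivals lead from $0$ to a state with $c-1$ customers, so
$\mathbb P_\pi(X=c-1)>0$ by (F2). Therefore $\lambda<\Theta$.
\end{proof}

The remaining assertions of \cite[Theorem~3.4]{BTZ} can be read off.
Formula \eqref{eq:pi} gives
\[
 \pi_c=r\sum_{|s|=c-1}\pi_s,\qquad
 \pi_n=\pi_cr^{\,n-c}\quad(n\ge c),\qquad
 \sum_{s\in L_0}\pi_s+\frac{\pi_c}{1-r}=1.
\]
When $S_0=S$, the closed class is all of $L_0$, so $H$ is irreducible
and $v$ is strictly positive. This completes the main proof, which uses
nothing from the rest of the paper.

\subsection{Consequences and special cases}

\begin{corollary}[Boundary probabilities by matrix inversion]
If $\lambda<\Theta$, then $-B_0$ has a nonnegative inverse. The vector
$w=h(-B_0)^{-1}$ satisfies
\[
 w\chi=1,\qquad v=\frac{w}{w\mathbf1},\qquad
 \pi=\frac{\widehat w}{w\mathbf1+r/(1-r)}.
\]
\end{corollary}
\begin{proof}
Arrivals lead out of the finite set $L_0$ from each of its states.
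Hence $\int_0^\infty e^{B_0t}\,dt$ converges, and it is a nonnegative
inverse of $-B_0$. The equation $vH=0$ now says that $v=(v\chi)w$.
Thus $v\chi>0$ and $w=v/(v\chi)$, which gives all three formulas.
\end{proof}

\begin{remark}[Homogeneous servers and other boundary rules]
The proofs above apply to any chain satisfying (Q1)--(Q3) that has
finitely many states with $X<c$ and one state for each count $n\ge c$.
In particular, assignment may depend on the whole current state.
If $\mu_A$ depends only on $|A|$, the count $X$ is itself such a chain.
It is irreducible, with $L_0=\{0,\ldots,c-1\}$. We then obtain the
$c$-state boundary system of \cite[Theorem~3.3]{BTZ} and the tail
$\pi_n=\pi_{c-1}r^{n-c+1}$, $n\ge c-1$.
\end{remark}

\begin{example}[An inaccessible state]
Take $c=2$, $\lambda=3$, $\mu_{\{1,2\}}=4$, no singleton shocks, and
$p_1(\{1,2\})=1$. Then $r=1/2$. In the order $0,\{1\},\{2\}$,
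\[
 h=(2,1,0),\qquad
 H=\begin{pmatrix}-3&3&0\\6&-6&0\\6&1&-7\end{pmatrix},\qquad
 v=\bigl(\tfrac23,\tfrac13,0\bigr),\qquad \eta=\tfrac43.
\]
So $\mathbb P_\pi(X=n)=2^{-n-1}$ for $n\ge0$, and the inaccessible state
$\{2\}$ has no mass.
\end{example}

\subsection{Recovery of the rate matrix}

Group the states $n\ge c$ into levels $L_m=\{mc,\ldots,mc+c-1\}$,
$m\ge1$. Let $A_1,A_0,A_{-1}$ be the blocks of $Q$ from $L_2$ to
$L_3,L_2,L_1$, respectively. Let $B_1$ be the block from $L_0$ to $L_1$,
and $B_{-1}$ the block from $L_1$ to $L_0$. With $e_1,\ldots,e_c$ the
unit columns, $A_1=\lambda e_ce_1^\top$ and $B_1=\lambda\chi e_1^\top$.
Write $\boldsymbol\pi_m$ for the restriction of $\pi$ to $L_m$.

\begin{proposition}[Minimal rate matrix]\label{prop:rate}
Let $\lambda<\Theta$ and $b=(r,r^2,\ldots,r^c)$. Then $\mathsf R=e_cb$
is the minimal nonnegative solution of
\begin{equation}\label{eq:quadratic}
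 A_1+\mathsf RA_0+\mathsf R^2A_{-1}=0.
\end{equation}
The matrix $U=A_0+\mathsf RA_{-1}$ is invertible, and
$F=B_1(-U)^{-1}$ equals $\chi b$. Moreover, $H=B_0+FB_{-1}$ and
$\boldsymbol\pi_m=\boldsymbol\pi_0F\mathsf R^{m-1}$ for $m\ge1$.
\end{proposition}
\begin{proof}
Given a sequence $(y_j)_{j\ge0}$, put $y^{(0)}=y_0e_c^\top$ and cut
$y_1,y_2,\ldots$ into rows $y^{(1)},y^{(2)},\ldots$ of length $c$.
The equations $y^{(m-1)}A_1+y^{(m)}A_0+y^{(m+1)}A_{-1}=0$, $m\ge1$,
are then exactly
\begin{equation}\label{eq:recurrence}
 \gamma y_j=\lambda y_{j-1}+\sum_{\ell=1}^cR_\ell y_{j+\ell},
 \qquad j\ge1.
\end{equation}
By \eqref{eq:char}, $y_j=r^j$ is a solution, and its rows are
$e_c^\top\mathsf R^m$. This proves the last row of
\eqref{eq:quadratic}; the other rows vanish identically.

A solution of \eqref{eq:recurrence} with $y_0=0$ and
$\limsup_jy_j\le0$ is nonpositive. Otherwise it would attain a positive
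maximum, and at the first maximizing index the right-hand side of
\eqref{eq:recurrence} would be smaller than the left.

Let $M\ge0$ solve \eqref{eq:quadratic}. The rows $e_c^\top M^m$ give a
nonnegative solution $y$ of \eqref{eq:recurrence} with $y_0=1$. The
preceding observation applies to $r^j-y_j$ and yields
$b\le e_c^\top M$, so $\mathsf R\le M$. Next, let $uU=0$. The rows
$0,u,u\mathsf R,u\mathsf R^2,\ldots$ give a solution $y$ with $y_0=0$,
and it tends to zero because $\mathsf R^2=r^c\mathsf R$. The observation
applies to $\pm y$, so $u=0$ and $U$ is invertible.

The last row of \eqref{eq:quadratic} is $b(-U)=\lambda e_1^\top$, whence
$F=\chi b$. The last two formulas now restate \eqref{eq:H} and
\eqref{eq:pi}.
\end{proof}

\section{The shock characterization of the service mechanism}
\label{sec:characterization}

This section condenses the proof of \cite[Theorem~4.1]{BTZ}; stability
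is not assumed. Keep the arrivals and the assignment rule. Suppose that,
given the observed past and the current busy set $B$, exactly the
servers in $D$ finish at a finite rate $\delta_D(B)$, where
$\emptyset\ne D\subseteq B$. Assume $\delta_{\{i\}}(\{i\})>0$ for all
$i$. The rates are \emph{consistent under restriction} if
\[
 \delta_D(B)=\sum_{E\subseteq C:\,E\cap B=D}\delta_E(C),\qquad
 \emptyset\ne D\subseteq B\subseteq C\subseteq\mathcal I.
\]
A shock system \emph{represents} this mechanism if, from every initial
state, it gives the same joint law of arrivals, labelled completions and
assignments.

\begin{theorem}[Representation by shocks]\label{thm:shock}
A mechanism of this kind has a shock representation if and only if it is
consistent under restriction. The shock rates are then necessarily
$\mu_A=\delta_A(\mathcal I)$, we have
$\delta_D(B)=\sum_{A\cap B=D}\mu_A$, and the queue has generator $Q$.

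In the representation, let $\tau$ be an almost surely finite stopping
time of the driving filtration $(\mathcal F_t)$, and let $T_i$ be the
time from $\tau$ until a shock next hits server $i$. For
$B\in\mathcal P$ and $t_i\ge0$,
\begin{equation}\label{eq:MO}
 \mathbb P(T_i>t_i,\ i\in B\mid\mathcal F_\tau)
 =\exp\Bigl\{-\sum_{A\cap B\ne\emptyset}\mu_A\max_{i\in A\cap B}t_i\Bigr\}.
\end{equation}
Thus the residual service times of the busy servers have a
Marshall--Olkin law with marginal rates $\nu_i$.
\end{theorem}
\begin{proof}
For a measure $m$ on $\mathcal P$, let $\rho_Bm$ be its image under
$A\mapsto A\cap B$, with the mass at $\emptyset$ discarded. Then
$\rho_B\rho_C=\rho_B$ for $B\subseteq C$, and consistency means
$\delta(B)=\rho_B\delta(C)$. By superposition, shocks with rates $\mu$
produce the completion rates $\rho_B\mu$ on the busy set $B$. The rates
are bounded, so they determine the observed law event by event.
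Conversely, they are determined by the law of the first event from each
state. Hence $\mu$ is a representation exactly when
\[
 \delta(B)=\rho_B\mu\qquad\text{for all }B\in\mathcal P.
\]
This condition forces $\mu=\delta(\mathcal I)$, and it implies
consistency because $\rho_B\rho_C=\rho_B$. Consistency with
$C=\mathcal I$ in turn gives the condition for $\mu=\delta(\mathcal I)$,
with $\nu_i=\delta_{\{i\}}(\{i\})>0$.

The event in \eqref{eq:MO} says that, for each $A$ meeting $B$, no
type-$A$ shock falls in $(\tau,\tau+\max_{i\in A\cap B}t_i]$. The strong
Markov property of the independent Poisson processes gives its
conditional probability.
\end{proof}

\section{Waiting time and sojourn time}
\label{sec:delay}

Return to the FCFS model of Section~\ref{sec:model}, with
$\lambda<\Theta$. For a stationary arrival, let $W_q$ be the waiting
time, $I_*$ the server obtained, and $S_*$ the service time. Put
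$P_{\rm full}=\mathbb P_\pi(X\ge c)$. Running the assignment rule until
an idle set $A$ is exhausted produces a random ordering of $A$. Let
$a_{i,\ell}(A)$ be the probability that $i$ comes in place $\ell$, and
define
\[
 d_i=\sum_{s\in L_0:\,i\notin s}\pi_sp_i(\mathcal I\setminus s),\qquad
 g_i=\sum_{A\ni i}\mu_A\sum_{\ell=1}^{|A|}(1-r)r^{\ell-1}a_{i,\ell}(A).
\]
Since $\sum_{i\in A}a_{i,\ell}(A)=1$, equation \eqref{eq:char} gives
\[
 \vartheta:=\sum_{i=1}^cg_i=\sum_{\ell=1}^cR_\ell(1-r^\ell)
 =\frac{\lambda(1-r)}{r}.
\]

\begin{theorem}[Stationary delay laws]\label{thm:delay}
Let $\lambda<\Theta$, with FCFS waiting and the fixed rule $p_i(E)$.
Then
\begin{equation}\label{eq:delay}
 \mathbb P(W_q=0,I_*=i)=d_i,\qquad
 \mathbb P(W_q\in dt,I_*=i)=P_{\rm full}\,g_ie^{-\vartheta t}\,dt
 \quad(t>0).
\end{equation}
Given $W_q$ and $I_*=i$, the service time is exponential with rate
$\nu_i$. Consequently $\mathbb P(W_q>t)=P_{\rm full}e^{-\vartheta t}$
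for $t\ge0$, and $W_q$ and $I_*$ are independent given $W_q>0$. The
sojourn time $W_q+S_*$ is phase-type, with initial vector and
subgenerator
\[
 (P_{\rm full},d_1,\ldots,d_c),\qquad
 \begin{pmatrix}
 -\vartheta&(g_1,\ldots,g_c)\\
 0&-\operatorname{diag}(\nu_1,\ldots,\nu_c)
 \end{pmatrix}.
\]
\end{theorem}
\begin{proof}
A Poisson arrival sees the distribution $\pi$~\cite{Wolff}, which gives
the first formula. Now condition on delay. By \eqref{eq:pi}, the
customer's place $J$ in line satisfies $\mathbb P(J=j)=(1-r)r^{j-1}$,
and it is independent of future shocks and assignment choices.

While the customer waits, each type-$A$ shock creates the idle set $A$.
Give each future shock an independent ordering of its set, as above, and
concatenate these orderings. By FCFS, the customer takes the $J$th entry
of the resulting list. Without changing the joint law, we may generate
$J$ by marking the entries independently with probability $1-r$ and
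taking the first marked one.

Give a shock the colour $i$ if it has a marked entry and its first
marked entry is $i$. Independent colouring splits Poisson processes into
independent Poisson processes \cite[Section~5.1]{Kingman}, and colour
$i$ has rate $g_i$. The pair $(W_q,I_*)$ is the time and colour of the
first coloured shock, which proves \eqref{eq:delay}. The service-time
law is \eqref{eq:MO} with $B=\{i\}$, applied at the start of service.
The phase-type representation records one waiting phase followed by one
of $c$ service phases.
\end{proof}

\section{Conclusion}

Below capacity, the identity $\widehat uQ=(uH,0,0,\ldots)$ yields
stability, the geometric tail, the boundary probabilities and the closed
class of the boundary generator. It holds because customers arrive
singly and a fully occupied system loses them at rates independent of
the queue length. Server identities and the assignment rule determine
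the entries of $H$ but play no further part in the proof.

\end{document}
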